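# Convergence and collapse of non-metric MDS in large samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-metric multidimensional scaling (MDS) can now be run on large datasets, and it has been proposed as the noise-robust alternative to metric MDS. We determine when it has a large-sample limit. For i.i.d. objects with continuously distributed dissimilarities, the optimal stress converges to its population value if and only if an ordinal *outlier index* does not exceed the population fit. Below this threshold, the embeddings converge to the set of population optima. Above it, with non-vanishing probability, almost all points merge into one. For data with a positive density in a dimension above that of the embedding, Gaussian tails give convergence, whereas subexponential tails (such as power-law or log-normal) give collapse with probability tending to one. If the extreme points are visible in the leading principal components, SMACOF started from PCA collapses in little more than $\log n$ iterations. For a bounded planar signal of scale $D$ with a density on a connected domain, we prove that recovery under $d\to\infty$ Gaussian noise dimensions of variance $\sigma^2$ holds exactly when $d=o(D^4/\sigma^4)$. We also find the phase diagram for power-law noise, away from its boundaries. Capping the monotone transformation restores convergence without any tail assumption.

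## 1 Introduction

Non-metric MDS (Shepard, 1962; Kruskal, 1964) looks for points $z_i\in\mathbb R^p$ whose distances match given dissimilarities $D_{ij}$ up to a monotone transformation. It has mostly been applied to small samples. Damrich & Kobak (2026) recently scaled it to $n=70\,000$ and argued that it resists high-dimensional noise much better than metric MDS. They proved that metric MDS of concentrated distances is close to a fixed disk. For non-metric MDS they gave a heuristic, supported by simulations, that a signal of scale $D$ survives about $D^4/\sigma^4$ noise dimensions.

This raises the question of what non-metric MDS converges to as $n$ grows. The difficulty is that the transformation is unbounded. It can put all of its weight on a vanishing fraction of the pairs, and the embedding then only has to fit those pairs. Here we compute how much can be gained in this way. The answer separates the datasets on which non-metric MDS converges from those on which collecting more data destroys the embedding.

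Our contributions are as follows:

1. we give a necessary and sufficient condition for the optimal stress to converge to its population value, for i.i.d. objects with continuously distributed dissimilarities, and describe the embeddings on either side of the threshold (Theorem 1);
2. we show that for Euclidean data with a positive density and regular tails, the transition happens at exponential tails (Theorem 2);
3. we prove the $D^4/\sigma^4$ law for light-tailed planar signals in Gaussian noise, and show that power-law noise can break it (Theorems 3 and 4);
4. we show that the standard algorithm collapses when subexponential tails are visible to PCA, and that a cap on the transformation prevents collapse of the optimum (Theorem 5 and Proposition 6).

## 2 Related Work

Most theory for ordinal data assumes that an exact embedding exists. Following Shepard (1966), uniqueness and rates in that setting were obtained by Kleindessner & von Luxburg (2014), Arias-Castro (2017), Ellenberg & Jain (2019), and Arias-Castro et al. (2023). Jain et al. (2016) allow noisy comparisons but use a different loss. These works do not cover Kruskal's stress on data that cannot be embedded exactly.

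For *metric* stress, Trosset & Priebe (2024) studied the large-sample limit with bounded dissimilarities on a compact space. Murray & Pickarski (2024) posed population embedding problems over couplings, and we adopt this formulation. Neither work optimizes over a transformation, which is the source of the effects studied here.

It has long been known that non-metric MDS can degenerate on particular inputs, for example with well-separated groups or an isolated object (Shepard, 1974; Borg & Groenen, 2005, Chapter 13). Restricting or penalizing the transformation is the traditional remedy (see also Busing et al., 2005). We are not aware of earlier results on which distributions produce degeneracy as $n\to\infty$.

Our main proof follows the concentration-compactness strategy of Lions (1984). It also uses the four-cycle bound familiar from graph limits (Lovász, 2012).

## 3 Background

**Notation.** A *model* consists of i.i.d. objects $x_i\sim P$ in a Polish space and symmetric dissimilarities $D_{ij}=\delta(x_i,x_j,\zeta_{ij})$. Here $\delta$ is measurable and $\zeta_{ij}=\zeta_{ji}$ is optional i.i.d. noise, independent of the objects. We assume that $\bar F(t)=\mathbb P(D_{12}\ge t)$ is continuous. Then $U_{ij}=\bar F(D_{ij})$ is uniform on $(0,1)$, and the most dissimilar pairs have the smallest $U_{ij}$.

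We write $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for averages over ordered pairs $i\ne j$, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the associated inner product and norm. An embedding $\mathbf Z$ has distances $e_{ij}=\|z_i-z_j\|$. It is *normalized* if it is centered and $\|e\|_n=1$.

**Non-metric MDS.** Let $\mathcal F$ be the cone of non-increasing functions $f:(0,1)\to[0,\infty)$. The *fit* of a non-constant embedding and the optimal fit are
$$\Lambda(\mathbf Z)=\max_{f\in\mathcal F}\frac{\langle f(U),e\rangle_n^2}{\|f(U)\|_n^2\,\|e\|_n^2},\qquad \Lambda_n=\max_{\mathbf Z}\Lambda(\mathbf Z).$$
Kruskal's stress-1 equals $\sqrt{1-\Lambda(\mathbf Z)}$. Up to scale, the maximizers of the fit are the minimizers of $\|e-f(U)\|_n^2$ subject to $\|f(U)\|_n=1$, which is the loss used by Damrich & Kobak (2026).

**Population problem.** A *plan* $\pi$ is the law of a pair $(X,Z)$ with $X\sim P$ and $Z\in\mathbb R^p$ square-integrable. Using two independent copies and independent pair noise, set
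$$\lambda(\pi)=\max_{f\in\mathcal F\cap L^2}\frac{\big(\mathbb E[f(U_{12})\|Z_1-Z_2\|]\big)^2}{\mathbb Ef(U_{12})^2\;\mathbb E\|Z_1-Z_2\|^2},\qquad\lambda=\sup_\pi\lambda(\pi),$$
with $\lambda(\pi)=0$ if $Z$ is constant. Let $\mathcal M$ be the possibly empty set of optimal plans with $\mathbb EZ=0$ and $\mathbb E\|Z\|^2=1/2$.

Taking $f$ constant shows that $\lambda>0$. For $p=2$, the disk of Mattner (1992) and Buja et al. (1994) gives $\lambda\ge\pi^2/12$. The empirical law of $(x_i,z_i)$ is denoted $\pi_n$. We write $\pi_n\to\mathcal M$ if its Prokhorov distance to $\mathcal M$ tends to zero in probability.

**Collapse.** For normalized embeddings, let $\kappa_n=\hat{\mathbb E}e_{ij}\in(0,1]$. We say that they *collapse* if $\kappa_n\to0$ in probability. By Jensen's and Markov's inequalities, all but a fraction $\sqrt{\kappa_n}$ of the points lie within $\sqrt{\kappa_n}$ of the origin, although the root-mean-square distance is $1$.

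**Regular distributions.** We call a law on $\mathbb R^m$ *regular* if it has a density and its support is the closure of a connected open set.

## 4 A curse of sample size for non-metric MDS

Consider the fraction $q$ of most dissimilar pairs, and let
$$W_q(x)=\mathbb P(U_{12}\le q\mid x_1=x)$$
be the share of objects that form such a pair with $x$. We define the **outlier index**
$$\omega=\inf\big\{w\in[0,1]:\ \mathbb P(W_q(X)>w)=o(q)\text{ as }q\to0\big\}.$$
It depends only on the order of the dissimilarities. Since $\mathbb EW_q=q$, we have $w^2\,\mathbb P(W_q>w)\le\mathbb EW_q^2\le wq+\mathbb P(W_q>w)$. Hence
$$\omega=0\iff \mathbb EW_q^2=\mathbb P(U_{12}\le q,\,U_{13}\le q)=o(q).\tag{1}$$
In the language of extreme value theory, $\omega=0$ means that $D_{12}$ and $D_{13}$ are tail independent.

**Theorem 1 (Convergence or collapse).** *Consider any model. Let $\mathbf Z_n$ be normalized embeddings with $\Lambda(\mathbf Z_n)=\Lambda_n-o_P(1)$, for example global minimizers of the stress.*

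*(a) We have $\lambda-o_P(1)\le\Lambda_n\le\max(\lambda,\omega)+o_P(1)$, and $\limsup_n\mathbb P(\Lambda_n>w)>0$ for every $w<\omega$. In particular,*
$$\Lambda_n\to\lambda\text{ in probability}\iff\omega\le\lambda.$$

*(b) If $\omega<\lambda$, then $\mathcal M\ne\emptyset$ and $\pi_n\to\mathcal M$.*

*(c) If $\omega>\lambda$, there is $c>0$ such that $\limsup_n\mathbb P(\kappa_n<\varepsilon)\ge c$ for every $\varepsilon>0$.*

*(d) If $\mathcal M=\emptyset$, the embeddings collapse.*

The proof is in Appendix A. We split the embedding into a bulk, which carries a share $a$ of the variance, and a remainder that escapes to infinity. The bulk can reach fit $\lambda$ and the remainder can reach fit $\omega$. Together they reach at most $a\lambda+(1-a)\omega$.

For Euclidean data, the index can be read from the tail of the norm.

**Theorem 2 (Euclidean data).** *Let $X$ be regular on $\mathbb R^m$ with $m>p$, let $D_{ij}=\|x_i-x_j\|$, and let $\bar R(t)=\mathbb P(\|X\|>t)$.*

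*(a) If $X$ is bounded, then $\omega=0$, so $\pi_n\to\mathcal M$.*

*(b) Suppose that the support is $\mathbb R^m$ and that $\bar R(t+1)/\bar R(t)$ has a limit $\rho$. If*
$$\mathbb P(\|X\|>t)=o\big(\mathbb P(\|X-X'\|>t)\big),$$
*which always holds when $\rho=0$, then $\omega=0$ and $\pi_n\to\mathcal M$. Otherwise $\omega=1$ and the conclusion of Theorem 1(c) holds.*

*(c) Suppose that $\|X\|$ is subexponential, that is, $\mathbb P(\|X\|+\|X'\|>t)\sim2\bar R(t)>0$. Then the optimal stress tends to zero in probability and the embeddings collapse.*

Appendix B contains the proof. Finite mixtures of non-degenerate Gaussians have $\rho=0$. Power laws of every index, log-normal laws, and Weibull laws of shape below one are subexponential. For example, appending a single Student-$t$ coordinate of any positive amplitude to planar Gaussian blobs makes non-metric MDS collapse as $n\to\infty$.

Metric MDS does not collapse on such data if the variance is finite. Comparison with a coordinate projection shows that its normalized solution keeps $\langle D,e\rangle_n$ bounded away from zero. On the other hand, $\langle D,e\rangle_n\le L\kappa_n+\|D\,\mathbf 1(D>L)\|_n$ for every $L$.

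> **Curse of sample size:** On a large sample of regular, subexponential data of dimension above $p$, optimal non-metric MDS reports a nearly perfect fit and draws nearly all points in one place.

## 5 Robustness to high-dimensional noise depends on its tails

Let $p=2$ and let $D_{ij}$ be the Euclidean distances between the vectors $(Dy_i,\sigma\xi_i)\in\mathbb R^{2+d}$. The signals $y_i$ are i.i.d. copies of a regular $Y\in\mathbb R^2$ with $\mathbb EY=0$ and $\mathbb E\|Y\|^2=1/2$. The entries of $\xi_i$ are i.i.d. and independent of the signal, with mean $0$, variance $1$, and finite fourth moment. This is the noise model of Damrich & Kobak (2026).

The parameters $d$, $D$, $\sigma$ may depend on $n$. For a normalized global minimizer, put
$$\mathrm{err}_n=\min_{O\in O(2)}\frac1n\sum_i\|z_i-Oy_i\|^2.$$

**Theorem 3 (The $D^4$ law).** *Let the noise be Gaussian and let $n,d\to\infty$ at any relative rate. Suppose that the noise-free distances have outlier index $0$, as when $Y$ is bounded or a finite Gaussian mixture. Then $\mathrm{err}_n\to0$ in probability if and only if $d=o(D^4/\sigma^4)$.*

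A finite fourth moment is not enough for this law. With power-law noise, the signal $D$ competes with both $d^{1/4}$ and the largest entry of the noise matrix.

**Theorem 4 (Phase diagram for power-law noise).** *Let $Y$ be bounded and $\sigma=1$. Let the noise entries satisfy $\mathbb P(|\xi|>t)\sim ct^{-\nu}$ with $c>0$ and $\nu>4$. Let $D=n^{\beta+o(1)}$ and $d=n^{\gamma+o(1)}$ with $\beta,\gamma>0$. Suppose that the three scales*
$$D,\qquad d^{1/4},\qquad(nd)^{1/\nu}$$
*have distinct exponents.*

*(a) (Recovery.) If $D$ is the largest, then $\mathrm{err}_n\to0$ in probability.*

*(b) (Distortion.) If $d^{1/4}$ is the largest, then neither $\mathrm{err}_n$ nor $\kappa_n$ tends to zero in probability.*

*(c) (Collapse.) If $(nd)^{1/\nu}$ is the largest, then the optimal stress is $O_P(n^{-1/2})$ and the embeddings collapse.*

Both theorems are proved in Appendix C. Up to factors $n^{o(1)}$, the tolerated noise dimension in Theorem 4 is
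$$d^*=\min\{D^4,\ D^\nu/n\},$$
which eventually decreases with the sample size. When $n$ and $d$ are comparable, a collapse phase appears for every $\nu<8$.

## 6 SMACOF collapses, and a cap restores convergence

**The standard algorithm.** Collapse is not confined to global optima. Non-metric SMACOF (de Leeuw, 1977; Borg & Groenen, 2005) computes the isotonic regression $\hat e$ of $e$ on the dissimilarities and then sets
$$z_i^+=\frac1n\sum_{j\ne i}\hat e_{ij}u_{ij},\qquad u_{ij}=\frac{z_i-z_j}{\|z_i-z_j\|},\tag{2}$$
with $u_{ij}=0$ if $z_i=z_j$. The usual normalization of $\hat e$ only rescales the iterates.

**Theorem 5 (Collapse from PCA initialization).** *In the setting of Theorem 2(c), suppose that $X$ has a finite covariance matrix whose $p$-th and $(p+1)$-th eigenvalues differ. Let $\Pi$ project onto the top $p$ eigenvectors, and assume*
$$\lim_{\varepsilon\to0}\limsup_{t\to\infty}\mathbb P\big(\|\Pi X\|\le\varepsilon\|X\|\ \big|\ \|X\|>t\big)=0.\tag{3}$$
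*Start (2) from PCA. For every $s\in(0,1)$, with probability tending to one, the stress-1 is at most $s$ at all iterations $t\ge s^{-2}\log n$. The normalized iterates at any times $t_n$ with $t_n/\log n\to\infty$ collapse.*

Condition (3) says that PCA sees the extreme points. It holds, for instance, for multivariate $t$ distributions. The proof in Appendix D shows that while the stress exceeds $s$, each step shrinks the embedding by a factor $1-s^2$ or more, but shrinks the radius of the most extreme point much less.

**Capping the transformation.** Fix $M\ge1$. *Capped* non-metric MDS maximizes $\langle f(U),e\rangle_n$ over normalized embeddings and over $f\in\mathcal F$ with $\|f(U)\|_n\le1$ and $f\le M$. It is still purely ordinal. Its population version is obtained by replacing averages with expectations.

**Proposition 6.** *For every model, the capped population problem has optimal plans. The capped value converges in probability to the population value, and the capped optima converge to the set of optimal plans. In the setting of Section 5, suppose that the support of $Y$ has diameter at most $M$. Then capped optima satisfy $\mathrm{err}_n\to0$ in probability whenever $d=o(D^4/\sigma^4)$, for every noise law with finite fourth moment.*

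## 7 Discussion

Our results confirm the $D^4$ exponent predicted by Damrich & Kobak (2026) for Gaussian noise. They also qualify the advantage over metric MDS. The free transformation removes the common offset that noise adds to all distances, but it also lets a few extreme points take over the loss. In large samples, a low stress should therefore be checked against $\kappa_n$.

**Limitations and future work.** Theorem 1 does not classify the embeddings when $\omega=\lambda$ and $\mathcal M\ne\emptyset$, and it gives no rates. Theorems 3 and 4 concern geometry, and class labels may remain visible after the geometry is lost. Theorem 5 concerns the full-batch algorithm. Damrich & Kobak report that, on single-cell data, their stochastic algorithm compresses the neurons and places rare cells on a surrounding arc that becomes clearer with longer training. This resembles the mechanism of Theorem 5, but we have run no experiments to test the connection.

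## A The general limit theorem

To cover Section 5, we allow the model to depend on $n$. Each object $x_i$ then has a label $\ell_i=\ell^{(n)}(x_i)$ in the space of a fixed limit model. We say that the models *converge* if $(\ell_i,U_{ij})_{i,j\le4}$ converges in law to $(x_i,U_{ij})_{i,j\le4}$ of the limit model.

In this case $\lambda$ and $\mathcal M$ refer to the limit, and $\pi_n$ is the empirical law of $(\ell_i,z_i)$. The index $\omega$ is the infimum of all $w$ with
$$\lim_{\bar q\to0}\ \limsup_{n\to\infty}\ \sup_{1/n\le q\le\bar q}\ \mathbb P_n(W_q>w)/q=0.\tag{4}$$
For a fixed model, this agrees with the earlier definition.

We repeatedly use the fact that a sequence converges in probability if every subsequence has a further subsequence converging almost surely to the same limit. All samples are placed on one probability space.

**Lemma 7 (Joint convergence).** *Every subsequence has a further subsequence along which the following holds almost surely. The empirical laws of $\ell_i$ and $U_{ij}$ converge to $P$ and to the uniform law. For any embeddings, whenever $\pi_n\to\pi$ along a subsequence, the empirical law of $(U_{ij},z_i,z_j)$ converges along it to the law of $(U_{12},Z_1,Z_2)$.*

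*Proof.* The first claim follows from Chebyshev's inequality.

For the second, let $k_q(x,x')=\mathbb P(U_{12}\le q\mid x,x')$ in the limit model. For rational $q$ and $\varepsilon$, choose a symmetric continuous $[0,1]$-valued $\tilde k$ within $\varepsilon$ of $k_q$ in $L^1(P\otimes P)$. Put $A_{ij}=\mathbf 1(U_{ij}\le q)-\tilde k(\ell_i,\ell_j)$ and $A_{ii}=0$.

Vertex-disjoint four-cycles are independent, so $n^{-4}\operatorname{tr}A^4$ has variance $O(1/n)$. Its mean converges to the expected product of $k_q-\tilde k$ around a four-cycle, which is at most $\varepsilon$. Along a subsequence we therefore have $\limsup\|A\|_{\rm op}/n\le\varepsilon^{1/4}$ almost surely, for all rational $q$ and $\varepsilon$.

Let $g,h$ be continuous and bounded by $1$. Replacing $\mathbf 1(U_{ij}\le q)$ by $\tilde k(\ell_i,\ell_j)$ changes $\hat{\mathbb E}[\mathbf 1(U_{ij}\le q)g(z_i)h(z_j)]$ by at most $\varepsilon^{1/4}+o(1)$. The new average converges because $\pi_n\otimes\pi_n\to\pi\otimes\pi$. Its limit is within $\varepsilon$ of $\mathbb E[\mathbf 1(U_{12}\le q)g(Z_1)h(Z_2)]$. The empirical laws are tight, and these test functions identify their limit. ∎

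**Lemma 8 (Concentration at all scales).** *Let $q_l=2^lK/n$ for $l\ge0$. Let $E_l$ be events about $(x_i,x_j,\zeta_{ij})$ with $\mathbb P(E_l)\le cq_l$. Then*
$$\mathbb P\big(\exists l:\ |\hat{\mathbb P}(E_l)-\mathbb P(E_l)|>\eta q_l\big)\le\frac{8c}{K\eta^2}.$$

*Proof.* Each ordered pair shares an index with $4n-6$ ordered pairs, so $\operatorname{Var}\hat{\mathbb P}(E_l)\le4cq_l/n$. Sum Chebyshev's inequality over $l$. ∎

**Lemma 9 (Extreme pairs are spread out).** *Let $w$ satisfy (4). There are sets $H$ of ordered pairs, and numbers $\varepsilon(\bar q)$ tending to $0$ as $\bar q\to0$, such that*
$$\max_i\frac{\#\{j\ne i:(i,j)\notin H\}}{n-1}\le w+o_P(1),\qquad\sup_{q\le\bar q}\frac{\hat{\mathbb P}(H,\,U\le q)}{\hat{\mathbb P}(U\le q)}\le\varepsilon(\bar q)+o_P(1),$$
*where $0/0=0$.*

*Proof.* Let $\tau_i=\inf\{q:W_q(x_i)>w\}$ and $H=\{(i,j):U_{ij}\ge\tau_i\}$. Given $x_i$, the events $U_{ij}<\tau_i$ are independent and have probability at most $w$. Hoeffding's inequality and a union bound give the first claim.

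In the second claim, the numerator is at most $\hat{\mathbb P}(\tau_i\le q)$. Also $\mathbb P(\tau_i\le q)\le\mathbb P(W_{2q}>w)$. Fix $K\ge1$. By (4), $n\,\mathbb P(\tau_i\le K/n)\to0$. Thus, with probability tending to one, the numerator vanishes for all $q\le K/n$.

Again by (4), for large $n$ we have $\mathbb P(\tau_i\le q)\le\varepsilon' q$ on $[1/n,2\bar q]$, where $\varepsilon'\to0$ with $\bar q$. By Lemma 8, outside an event of probability $O(1/(K\eta^2))$, the ratio at every $q\in[q_l,q_{l+1}]$ with $q\le\bar q$ is at most
$$\frac{\hat{\mathbb P}(\tau_i\le q_{l+1})}{\hat{\mathbb P}(U\le q_l)}\le\frac{2(\varepsilon'+\eta)}{1-\eta}.$$
Let $K\to\infty$ and then $\eta\to0$. ∎

**Proof of Theorem 1.** Steps 1–4 apply to any convergent sequence of models. Step 5 uses a fixed model.

**Step 1: Lower bound.** Choose a normalized plan $\pi$ and a bounded continuous $f\in\mathcal F$ whose fit is close to $\lambda$. The law of $\ell_i$ converges to $P$. We can therefore attach to each object, independently, a pair $(X_i,z_i)\sim\pi$ such that the distance from $X_i$ to $\ell_i$ tends to zero in probability.

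For this embedding, $\pi_n\to\pi$ and $\|e\|_n\to1$ in probability. Lemma 7 and uniform integrability show that $\langle f(U),e\rangle_n$ and $\|f(U)\|_n$ converge to their population values. Hence $\Lambda_n\ge\lambda-o_P(1)$.

**Step 2: Limit points.** Pass to a subsequence along which Lemma 7 applies and all the $o_P(1)$ terms above vanish almost surely. Only countably many $w\downarrow\omega$ and $\bar q$ are needed. Fix an outcome.

Let $f_n$ attain $\Lambda(\mathbf Z_n)$, with $\|f_n(U)\|_n=1$. The measures $\pi_n$ are tight, and $f_n(q)^2\,\hat{\mathbb P}(U\le q)\le1$. By the theorems of Prokhorov and Helly, every subsequence has a further one along which
$$\pi_n\to\pi,\qquad f_n\to f\text{ at continuity points of }f,\qquad\Lambda_n\to\Lambda\ge\lambda.$$
We call $(\pi,f,\Lambda)$ a *limit point*. By Lemma 7 and monotonicity, the empirical law of $(f_n(U_{ij}),z_i,z_j)$ converges to the law of $(f(U_{12}),Z_1,Z_2)$. Uniform integrability gives $\mathbb EZ=0$. By Fatou's lemma,
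$$a=2\,\mathbb E\|Z\|^2\le1,\qquad b=\int_0^1 f^2\le1.$$

**Step 3: Splitting off the bulk.** Take $L$ with $\mathbb P(\|Z\|=L)=0$ and put $B=\{i:\|z_i\|>L\}$. Write $z_i''=z_i\mathbf 1(i\in B)$ and $z_i'=z_i-z_i''$, with distances $e''$ and $e'$. Put $f''=(f_n-\sqrt L)_+\in\mathcal F$. Since $e\le e'+e''$,
$$\langle f_n,e\rangle_n\le\langle f_n,e'\rangle_n+\sqrt L\,\hat{\mathbb E}e''+\langle f'',e''\rangle_n.\tag{5}$$
From now on we let $n\to\infty$ and then $L\to\infty$.

The left side tends to $\sqrt\Lambda$. As $e'$ is bounded and $f_n(U)$ is uniformly integrable, the first term on the right tends to $\mathbb E[f(U_{12})\|Z_1-Z_2\|]\le\sqrt{\lambda(\pi)ab}$. The second term is at most $L^{-1/2}$, because $\hat{\mathbb E}\|z_i\|^2\le1/2$.

The points $z_i'$ are bounded, and $f_n^2-f''^2\le2\sqrt Lf_n$ is uniformly integrable. Therefore
$$2\,\hat{\mathbb E}\|z_i''\|^2\to1-a,\qquad\|f''\|_n^2\to1-b.\tag{6}$$

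**Step 4: The escaping part.** We bound the last term of (5) in two ways. First, $(z_i'')$ is itself an embedding, so the term is at most $\sqrt{\Lambda_n}\|f''\|_n\|e''\|_n$. Since $\|e''\|_n^2\le\frac{2n}{n-1}\hat{\mathbb E}\|z_i''\|^2$, its upper limit is at most $\sqrt{\Lambda(1-a)(1-b)}$.

For the second bound, note that $|B|\le n/(2L^2)$. The pairs inside $B$ contribute at most
$$\big(4\,\hat{\mathbb E}[\|z_i\|^2\mathbf 1(j\in B)]\big)^{1/2}=O(1/L).$$
The remaining pairs contribute
$$2\,\hat{\mathbb E}\big[f''(U_{ij})\,\|z_i''\|\,\mathbf 1(i\in B,\,j\notin B)\big].$$
We split this average according to the set $H$ from Lemma 9.

- *Pairs outside $H$.* By symmetry, $\hat{\mathbb E}[f''^2\mathbf 1(i\in B,j\notin B)]\le\|f''\|_n^2/2$. Also $\hat{\mathbb E}[\|z_i''\|^2\mathbf 1_{H^c}]\le(w+o(1))\,\hat{\mathbb E}\|z_i''\|^2$. By Cauchy–Schwarz and (6), the upper limit of this part is at most $\sqrt{w(1-a)(1-b)}$.
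- *Pairs in $H$.* In the sample, each set $\{f''>t\}$ with $t\ge0$ has the form $\{U\le q\}$ and has mass at most $1/L$. Hence $q\le2/L$ for large $n$. Integrating Lemma 9 over the levels gives $\hat{\mathbb E}[f''^2\mathbf 1_H]\le\varepsilon(2/L)+o(1)$. By Cauchy–Schwarz, this part vanishes.

Let $w\downarrow\omega$ and put $\mu=\min(\omega,\Lambda)$. We have shown $\sqrt\Lambda\le\sqrt{\lambda(\pi)ab}+\sqrt{\mu(1-a)(1-b)}$. One more application of Cauchy–Schwarz yields
$$\Lambda\le a\,\lambda(\pi)+(1-a)\min(\omega,\Lambda).\tag{7}$$
Because $\lambda(\pi)\le\lambda\le\Lambda$, every limit point satisfies
$$a>0\ \Rightarrow\ \lambda(\pi)=\lambda=\Lambda,\qquad\qquad a<1\ \Rightarrow\ \Lambda\le\omega.\tag{8}$$
Moreover, $\kappa_n\to\mathbb E\|Z_1-Z_2\|$, which is zero exactly when $a=0$.

The upper bound in (a) follows from (8). If $\omega<\lambda$, then $a=1$ and $\pi\in\mathcal M$ at every limit point, which proves (b). If $\mathcal M=\emptyset$, then $a=0$ at every limit point, which proves (d). In all cases,
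$$(\Lambda_n-\lambda)\kappa_n\to0\quad\text{in probability}.\tag{9}$$

**Step 5: The value $\omega$ is reached.** Let $0<w<\omega$. There are $c>0$ and a sequence $q\to0$ with $\mathbb P(W_q>w)\ge cq$. Fix $0<\eta<w/4$ and take $n=\lfloor\eta/q\rfloor$. Let $\mathcal E_i$ be the event that

1. $i$ is the only index with $W_q(x_i)>w$;
2. the number $k$ of indices $j$ with $U_{ij}\le q$ is at least $(w-\eta)n$;
3. the number $k'$ of unordered pairs avoiding $i$ with $U\le q$ is at most $2\eta n$.

Condition on $W_q(x_i)>w$. By Markov's inequality, the first and third requirements each fail with probability at most $1/4$. The second fails with probability $o(1)$. The events $\mathcal E_i$ are disjoint, so their union has probability at least $c\eta/2-o(1)$.

On $\mathcal E_i$, place $z_i$ at a unit vector and all other points at the origin, and take $f=\mathbf 1(U\le q)$. Then
$$\Lambda_n\ge\frac{k^2}{(n-1)(k+k')}\ge\frac{k-k'}n\ge w-3\eta.\tag{10}$$
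As $w$ and $\eta$ are arbitrary, this completes (a). Together with (9), it gives (c). ∎

## B Euclidean data

The next lemma is a version of the rigidity behind ordinal embedding (Shepard, 1966; Kleindessner & von Luxburg, 2014; Arias-Castro, 2017). We include a proof because we need it for plans.

**Lemma 10 (Perfect fits).** *Let $X$ be regular on $\mathbb R^m$, with Euclidean dissimilarities, and let $\lambda(\pi)=1$. Then $m\le p$. If $m=p=2$, then $Z$ is the image of $X$ under a similarity.*

*Proof.* We have $\|Z_1-Z_2\|=g(\|X_1-X_2\|)$ almost surely, with $g$ non-decreasing. Two i.i.d. points are arbitrarily close with positive probability, so $g(0+)=0$. Any $(x,z)$ and $(x',z')$ in the support of $\pi$ satisfy $\|z-z'\|\le g(r+)$, where $r=\|x-x'\|$. If $r>0$, they also satisfy $\|z-z'\|\ge g(r-)$. Hence $Z=\phi(X)$ for a uniformly continuous $\phi$ on the support $\overline\Omega$, where $\Omega$ is open and connected.

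If $g(r)=0$ for some $r>0$, then $\phi$ is locally constant and hence constant, which is excluded. So $\phi$ is injective, and invariance of domain gives $m\le p$.

Now let $m=p=2$. Approximating a pair in $\Omega$ by slightly closer and slightly farther pairs shows that $\|\phi(x)-\phi(x')\|=g(\|x-x'\|)$ for all distinct $x,x'\in\Omega$. Subdivide a solid equilateral triangle in $\Omega$ into $4^k$ equal ones. Their vertex triples are mapped to congruent equilateral triples. By injectivity, adjacent triangles land on opposite sides of their common edge.

Thus $\phi$ agrees on all these vertices with one similarity, which is determined by the three corners. By continuity, it agrees with that similarity on the whole triangle. Connectedness finishes the proof. ∎

**Proof of Theorem 2.** Write $q=\bar F(t)$.

(a) On the compact support, the continuous functions $x\mapsto\mathbb P(\|x-X'\|\ge t)$ decrease to zero as $t$ increases to the diameter. By Dini's theorem, $\sup_xW_q(x)\to0$.

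(b) Fix $w\in(0,1)$ and choose $C$ with $\bar R(C)<\min(w,1-w)$. The triangle inequality gives
$$\bar R(t+C)\le\mathbb P(W_q>w)\le\bar R(t-C).$$
If $\rho>0$, both bounds are comparable to $\bar R(t)$. Then $\omega=0$ if $\bar R(t)=o(q)$, and $\omega=1$ otherwise.

If $\rho=0$, let $c=\min_{\|u\|=1}\mathbb P(u^\top X'\le-C-1)>0$. Since $\|x-X'\|\ge\|x\|-x^\top X'/\|x\|$, we have $q\ge c\bar R(t-C-1)$. Hence $\bar R(t-C)=o(q)$, and $\omega=0$.

When $\omega=1$, apply Theorem 1(c) if $\lambda<1$. If $\lambda=1$, then $\mathcal M=\emptyset$ by Lemma 10, and Theorem 1(d) applies.

(c) Subexponential laws satisfy $\bar R(t+C)\sim\bar R(t)$ for every fixed $C$ (Foss et al., 2013). Let $Z$ be a fixed unit vector times $\mathbf 1(\|X\|>t+C)$, and let $f=\mathbf 1(D_{12}\ge t)$. The fit of this plan is at least
$$\frac{\big(2\bar R(t+C)(1-\bar R(C))\big)^2}{\mathbb P(\|X\|+\|X'\|\ge t)\cdot2\bar R(t)}\ \xrightarrow{t\to\infty}\ (1-\bar R(C))^2.$$
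Letting $C\to\infty$ gives $\lambda=1$. By Lemma 10, $\mathcal M=\emptyset$. Now apply Theorem 1(a) and (d). ∎

## C High-dimensional noise

By rescaling, we take $\sigma=1$. Put $Q_i=\|\xi_i\|^2-d$, and let $v$ be the variance of a squared noise entry. Then
$$T_{ij}:=D_{ij}^2-2d=D^2\|y_i-y_j\|^2+Q_i+V_{ij},\qquad V_{ij}=Q_j-2\xi_i^\top\xi_j.$$
Given $\xi_i$, the variables $V_{ij}$ are independent and centered, with
$$\operatorname{Var}(V_{ij}\mid\xi_i)\le2vd+8(d+Q_i).\tag{11}$$

Suppose that $D^2/\sqrt d\to\theta\in[0,\infty]$.

- If $\theta=\infty$, we use the labels $y_i$. Then $T_{ij}/D^2\to\|y_i-y_j\|^2$ in probability.
- If $\theta<\infty$, $d\to\infty$ and $v>0$, we use the labels $(y_i,Q_i/\sqrt{vd})$. By the multivariate central limit theorem, the labels and $T_{ij}/\sqrt d$ converge jointly to the model with objects $(Y_i,A_i)$ and dissimilarities
$$S_{ij}=\theta\|Y_i-Y_j\|^2+\sqrt v\,(A_i+A_j)+2G_{ij}.\tag{12}$$
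Here all $A_i$ and $G_{ij}$ are standard Gaussians, independent of each other and of the $Y_i$.

The limiting distribution functions are continuous, so the distribution functions converge uniformly and the $U_{ij}$ converge as well. In both cases the models converge in the sense of Appendix A.

**Lemma 11.** *Let $v>0$, $d\to\infty$ and $D^2/\sqrt d\to\theta$, and suppose that the sequence of models has $\omega=0$. Then the embeddings do not collapse, and $\mathrm{err}_n\to0$ in probability if and only if $\theta=\infty$.*

*Proof.* By (8), every limit point has $a=1$ and $\pi\in\mathcal M$. This excludes collapse.

If $\theta=\infty$, then $\lambda=1$, and Lemma 10 gives $Z=OY$ with $O\in O(2)$. The empirical second moments of $y_i$ and $z_i$ converge to those of the limit, so $\mathrm{err}_n\to0$.

If $\theta<\infty$, it suffices to show that $Z=Y$ is not optimal in (12). Suppose that it is, with non-decreasing optimal transformation $g(S_{12})$.

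*Case 1: $g$ is not constant.* Put $Z^\varepsilon=(1+\varepsilon\operatorname{sign}A)Y$, so that $\mathbb E\|Z_1^\varepsilon-Z_2^\varepsilon\|^2=1+\varepsilon^2$. Exchanging $Y_1$ and $Y_2$ leaves $S_{12}$ unchanged. Using this symmetry, we get
$$\frac{\partial}{\partial\varepsilon}\Big|_{\varepsilon=0}\mathbb E\big[g(S_{12})\|Z_1^\varepsilon-Z_2^\varepsilon\|\big]=\mathbb E\big[g(S_{12})\operatorname{sign}(A_1)\|Y_1-Y_2\|\big].$$
The right side is positive, because averaging over $G_{12}$ makes $g(S_{12})$ strictly increasing in $A_1$. So the fit improves to first order, a contradiction.

*Case 2: $g$ is constant.* Then every plan in which $Z$ has the law of $Y$ is optimal, with transformation $1$. Perturbing the transformation to $1+\varepsilon\psi$ shows that all these plans satisfy
$$\operatorname{Cov}\big(\|Z_1-Z_2\|,\psi(S_{12})\big)\le0$$
for every bounded non-decreasing $\psi$.

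If $\theta>0$, this fails for $Z=Y$ and $\psi=\mathbf 1_{(0,\infty)}$. If $\theta=0$, let $h(z)=\mathbb E\|z-Y\|$. This function is strictly convex, so $h(Z)$ is not constant. Couple $Z$ with $A$ so that $h(Z)$ is a non-decreasing function of $A$. Then
$$\operatorname{Cov}(\|Z_1-Z_2\|,S_{12})=2\sqrt v\operatorname{Cov}(h(Z),A)>0,$$
and a truncation of the identity gives a violating $\psi$. ∎

**Proof of Theorem 3.** By Lemma 11, applied along subsequences, it suffices to prove $\omega=0$.

Let $p_{12}=\mathbb P(U_{12}\le q\mid y_1,y_2)$. The Gaussian vectors $\xi_1-\xi_2$ and $\xi_1-\xi_3$ have correlation $1/2$. By two-function hypercontractivity (O'Donnell, 2014, Chapter 11), events $E,E'$ determined by two such vectors satisfy $\mathbb P(E\cap E')\le(\mathbb P(E)\mathbb P(E'))^{2/3}$ in every dimension. Splitting at $p_{12}=\eta$ and using Jensen's inequality, we obtain
$$\mathbb EW_q^2\le\mathbb E\big[\mathbb E(p_{12}^{2/3}\mid y_1)^2\big]\le2\eta^{1/3}q+2\,\mathbb E\big[\mathbb P(p_{12}>\eta\mid y_1)^2\big].$$

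The variable $p_{12}$ is non-decreasing in $\|y_1-y_2\|$ and has mean $q$. So the event $p_{12}>\eta$ lies within the top fraction $q/\eta$ of noise-free distances. By (1) for the noise-free model, the last term is $o(q)$ for fixed $\eta$, uniformly in $d$ and $D$. Thus $\sup_n\mathbb EW_q^2=o(q)$, and (4) holds for every $w>0$. ∎

**Proof of Theorem 4.** We use two results on sums $\Sigma$ of $d$ i.i.d. centered variables $V$ of variance $s^2$ (Nagaev, 1979).

- *Nagaev's theorem.* Suppose that $V$ is bounded below and $\mathbb P(V>x)$ is regularly varying of index $-\alpha<-2$. Then, as $d\to\infty$, $\mathbb P(\Sigma>x)\sim\bar\Phi(x/(s\sqrt d))+d\,\mathbb P(V>x)$ uniformly in $x\ge s\sqrt d$. Here $\bar\Phi$ is the standard Gaussian tail.
- *Fuk–Nagaev inequality.* If $\mathbb E|V|^r<\infty$ with $r\ge2$, then $\mathbb P(|\Sigma|>x)\le Cdx^{-r}+2e^{-x^2/(Cd)}$, where $C$ depends only on $r$ and the law of $V$.

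The first applies to $Q_i$, with $s^2=v$, and to $\|\xi_1-\xi_2\|^2-2d$, with $s^2=2v+4$. In both cases $\alpha=\nu/2$. Let $\Delta$ be the diameter of the support of $Y$.

**Step 1: Recovery.** Here $\theta=\infty$. Fix $w>0$. As in Theorem 2(a), choose $r,h>0$ with $r^2+2h<\Delta^2$ and $\mathbb P(\|y-Y\|\ge r)\le w/2$ for all $y$ in the support. For small $\bar q$ and large $n$, $U_{ij}\le\bar q$ implies $T_{ij}\ge(r^2+2h)D^2$.

If $Q_i\le hD^2$, this requires $\|y_i-y_j\|\ge r$ or $V_{ij}\ge hD^2$. By (11), we then have $W_{\bar q}\le w/2+o(1)$. Hence, for all $q\le\bar q$,
$$\mathbb P(W_q>w)\le\mathbb P(Q_i>hD^2)=O(dD^{-\nu})=o(1/n).$$
So $\omega=0$, and Lemma 11 gives (a).

**Step 2: Distortion.** Here $\theta=0$. Fix $w>0$ and write $q=\mathbb P(T_{12}\ge t\sqrt d)$. By taking $\bar q$ small and $n$ large, we make $t$ as large as we wish for all $q\le\bar q$. Nagaev's theorem gives $q\ge\frac12\bar\Phi(t/\sqrt{2v+4})$.

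If $Q_i\le0.9\,t\sqrt d$, then (11) and Chebyshev's inequality give $W_q=O(1/t)\le w$. Therefore
$$\mathbb P(W_q>w)\le2\bar\Phi(0.9\,t/\sqrt v)+O(d^{1-\nu/4}).$$
The first term is $o(q)$ as $t\to\infty$, and the second is $o(1/n)$. So $\omega=0$, and Lemma 11 gives (b).

**Step 3: The stress in the collapse phase.** Put $J=(nd)^{2/\nu}$. It exceeds both $D^2$ and $\sqrt d$ by a power of $n$.

We have $n^2dJ^{-\nu}=1/d$. The Fuk–Nagaev inequality with $r$ slightly below $\nu$ therefore gives $\max_{i\ne j}|\xi_i^\top\xi_j|=o_P(J)$. So $T_{ij}=Q_i+Q_j+o_P(J)$ uniformly over pairs. The lower-tail bound for non-negative summands, $\mathbb P(Q_i<-x)\le e^{-x^2/(2d(v+1))}$, gives $\min_iQ_i\ge-o_P(J)$.

Next, $n\,\mathbb P(Q_i>xJ)\to cx^{-\nu/2}$ for each $x>0$. Hence the points $Q_i/J$ converge to a Poisson process on $(0,\infty)$ with a diffuse intensity of infinite mass. For small $h$, with probability close to one, the largest value $Q_*$ exceeds all others by $3hJ$.

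Then all $n-1$ pairs containing $*$ have $T>Q_*-hJ$. Any other pair above this level has $Q_i,Q_j\ge hJ$, and there are only $O_P(1)$ such pairs. The first inequality in (10), with $k=n-1$, yields
$$1-\Lambda_n=O_P(1/n).\tag{13}$$

**Step 4: Collapse.** Suppose that a limit point has $a>0$. By (8) and (13), $\lambda(\pi)=1$.

If $\theta=0$, this means $\|Z_1-Z_2\|=g(S_{12})$ in (12). As $G_{12}$ is independent of the objects and of $(Z_1,Z_2)$, the function $g$ must be a positive constant. But two i.i.d. points cannot be at a constant positive distance.

If $\theta=\infty$, Lemma 10 gives $Z=\sqrt a\,OY$. Let
$$I=\{i:\Delta^2/4\le Q_i/D^2\le\Delta^2/2\}.$$
By Nagaev's theorem, $\mathbb E|I|\asymp ndD^{-\nu}\to\infty$, so $|I|\to\infty$ in probability. The following two limits hold in probability, and we include them when choosing the almost surely convergent subsequence in Appendix A:
$$\max_{i\in I}\frac1{n-1}\sum_{j\ne i}\min\Big(1,\frac{|V_{ij}|}{D^2}\Big)\to0,\qquad\min_{i\in I}\frac1{n-1}\sum_{j\ne i}\big(e_{ij}-f_n(U_{ij})\big)^2\to0.\tag{14}$$
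The first follows from (11), Hoeffding's inequality and a union bound. The second holds because these row averages, summed over all $i$, equal $n(2-2\sqrt{\Lambda_n})=O_P(1)$.

Write $f_n(U_{ij})=g_n(T_{ij}/D^2)$, where $g_n(x)=f_n(\mathbb P(T_{12}\ge xD^2))$. Since $\|e-f_n(U)\|_n\to0$, we have $f(U_{12})=\sqrt a\,\|Y_1-Y_2\|$. By connectedness, $\|Y_1-Y_2\|$ has support $[0,\Delta]$. Monotonicity then gives $g_n(x)\to\sqrt{ax}$ locally uniformly on $(0,\Delta^2)$.

Let $i$ attain the minimum in (14). Along a subsequence, $y_i\to y$ and $Q_i/D^2\to h\in[\Delta^2/4,\Delta^2/2]$. Consider the indices $j$ with $\|y_j-y\|<\Delta/2$, which form a positive fraction of the sample. By (14), all but $o(n)$ of them satisfy $e_{ij}^2=a(h+\|y-y_j\|^2)+o(1)$. Hence $z_i$ is bounded, and any limit $z$ of it satisfies
$$\|z-\sqrt a\,Oy'\|^2=a\big(h+\|y-y'\|^2\big)$$
for all $y'$ in a non-empty open set. Comparing coefficients in $y'$ gives $z=\sqrt a\,Oy$ and $h=0$, a contradiction.

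So $a=0$ at every limit point, which proves (c). ∎

**Proof of Proposition 6.** Consider any convergent sequence of models, and let $v_M>0$ be the capped population value. Step 1 of Appendix A, with $f$ divided by $\max(1,\|f(U)\|_n)$, shows that the sample value is at least $v_M-o_P(1)$.

Extract limit points as in Step 2. Since $f_n\le M$, the products $f_n(U)e$ are uniformly integrable. The sample value therefore tends to $\mathbb E[f(U_{12})\|Z_1-Z_2\|]\le v_M\sqrt a$. Hence $a=1$ and $\pi$ is optimal.

For the last claim we have $\theta=\infty$. The plan $Z=Y$ with $f(U_{12})=\|Y_1-Y_2\|\le M$ shows that $v_M=1$. By Lemma 10, every optimal plan has $Z=OY$. We conclude as in Lemma 11. ∎

## D Collapse of SMACOF

**Proof of Theorem 5.** Put $\eta=s^2/30$ and $R_i=\|x_i\|$, and let $*$ be the index of the largest $R_i$. List the unordered pairs by decreasing dissimilarity. Almost surely there are no ties. We use two properties of this list, the second for a small $\varrho\in(0,\eta^2]$.

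- **(H1)** At most $\eta^2n$ of the first $n$ pairs avoid $*$.
- **(H2)** For every $k\ge\eta n$ and every set $B$ with $|B|\le\varrho n$, at most $\eta k$ of the first $k$ pairs lie inside $B$.

**Step 1: (H1) holds with probability tending to one.** Subexponentiality gives $\bar F(t)\sim2\bar R(t)$ and, for every fixed $C\ge0$,
$$\mathbb P\big(R_1+R_2\ge t-C,\ \max(R_1,R_2)\le t\big)=o(\bar R(t)).\tag{15}$$
Given $*$ and $R_*=t$, the other norms are i.i.d. conditioned to be at most $t$. Also $R_*\to\infty$ and $n\bar R(R_*)=O_P(1)$. By (15), only $o_P(n)$ pairs avoiding $*$ have $D_{ij}\ge R_*-C$.

Choose $C$ with $\bar R(C)<\eta^2/2$. With probability tending to one, at least $(1-\eta^2)n$ pairs containing $*$ have $D_{*j}\ge R_*-C$. The set $\{D_{ij}\ge R_*-C\}$ either contains the first $n$ pairs or is contained in them. Both cases give (H1).

**Step 2: For every $K\ge1$ there is $\varrho$ such that (H2) holds with probability at least $1-48/K$ for large $n$.** Let $\bar F(t_l)=q_l=2^lK/n$ and
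$$E_l=\{D_{ij}\ge t_l,\ \max(R_i,R_j)\le t_l\}.$$
Given $\varepsilon\in(0,1)$, use (15) to choose $\bar q$ such that $\mathbb P(E_l)\le\varepsilon q_l$ and $\bar R(t_l)\le q_l$ whenever $q_l\le\bar q$. By Lemma 8, with probability at least $1-48/K$, all these $l$ satisfy
$$\hat{\mathbb P}(U\le q_l)\ge q_l/2,\qquad\hat{\mathbb P}(R_i>t_l)\le2q_l,\qquad\hat{\mathbb P}(E_l)\le2\sqrt\varepsilon\,q_l.$$

Let $u=k/\binom n2\ge2\eta/n$. If $u>\bar q/4$, the pairs inside $B$ form a fraction at most $\varrho^2$ of all pairs. This is at most $\eta u$ for small $\varrho$.

Otherwise, take the least $l$ with $q_l\ge2u$. Then $q_l\le\min(\bar q,4Ku/\eta)$ for large $n$, and the first $k$ pairs all have $U\le q_l$. Each of them belongs to $E_l$ or has an endpoint of norm above $t_l$. Those inside $B$ therefore form a fraction at most $(2\sqrt\varepsilon+8\varrho)q_l$ of all pairs. This is at most $\eta u$ if first $\varepsilon$ and then $\varrho$ are chosen small enough.

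**Step 3: The embedding shrinks.** The iterates of (2) are centered. On centered configurations, $N=\|e\|_n$ is the norm associated with the inner product $\frac2{n-1}\sum_iz_i^\top\tilde z_i$. For any centered $\tilde{\mathbf Z}$ with distances $\tilde e$,
$$\frac2{n-1}\sum_i(z_i^+)^\top\tilde z_i=\hat{\mathbb E}\big[\hat e_{ij}\,u_{ij}^\top(\tilde z_i-\tilde z_j)\big]\le\langle\hat e,\tilde e\rangle_n,$$
with equality for $\tilde{\mathbf Z}=\mathbf Z$. Also $\langle\hat e,e\rangle_n=\|\hat e\|_n^2=\Lambda(\mathbf Z)N^2$. Taking $\tilde{\mathbf Z}=\mathbf Z$ and $\tilde{\mathbf Z}=\mathbf Z^+$ gives the classical inequalities
$$\Lambda(\mathbf Z)N\le N^+\le\sqrt{\Lambda(\mathbf Z)\Lambda(\mathbf Z^+)}\,N.$$
So the fit never decreases, and $N^+\le\Lambda(\mathbf Z^+)N$. If the stress at iteration $t$ exceeds $s$, then each of the first $t$ steps satisfies
$$N^+\le(1-30\eta)N.\tag{16}$$

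**Step 4: The extreme point shrinks less.** Let $r=\|z_*\|$, $M=\max_i\|z_i\|$ and $L=\varrho^{-1/2}$. Assume (H1), (H2) and
$$LN\le\eta r,\qquad MN^2\le\eta r^3.\tag{17}$$
We claim that, for large $n$,
$$M^+\le(1+3\eta)M,\qquad r^+\ge(1-9\eta)r.\tag{18}$$

Since $\sum_j\|z_j\|^2<nN^2$, the set $B=\{j:\|z_j\|>LN\}$ has at most $\varrho n$ elements. Let $\operatorname{Av}(k_1,k_2)$ be the mean of $e$ over positions $k_1,\dots,k_2$ of the list. The min–max formula for isotonic regression (Robertson et al., 1988) reads
$$\hat e_k=\min_{k_1\le k}\ \max_{k_2\ge k}\ \operatorname{Av}(k_1,k_2).$$

*Upper bound.* Pairs not inside $B$ have $e\le(1+\eta)M$, and all pairs have $e\le2M$. Taking $k_1=1$ and using (H2) gives $\hat e_k\le(1+2\eta)M$ for $k\ge\eta n$. The remaining values are fewer than $\eta n$ and are at most $2M$. Inserting this into (2) proves the bound on $M^+$.

*Lower bound.* Call a pair $\{*,j\}$ with $j\notin B$ *long*. It has $e_{*j}\ge(1-\eta)r$ and $u_{*j}^\top z_*/r\ge1-2\eta$. By (H1), at most $2\eta^2n$ of the first $n$ pairs are not long. Taking $k_2=n$ gives $\hat e_k\ge(1-2\eta)(1-\eta)r$ for $k\le(1-\eta)n$. At least $(1-2\eta)n$ long pairs occupy these positions.

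A term in (2) can have a negative component along $z_*$ only if $\|z_j\|>r$. There are at most $nN^2/r^2$ such indices. Therefore
$$r^+\ge(1-2\eta)^3(1-\eta)\,r-2MN^2/r^2\ge(1-9\eta)r.$$

**Step 5: Conclusion.** Choosing $t$ with $\bar R(t)=K/n$, we have
$$\mathbb P(\|\Pi x_*\|\le\varepsilon R_*)\le e^{-K}+K\,\mathbb P\big(\|\Pi X\|\le\varepsilon\|X\|\ \big|\ \|X\|>t\big).$$
By (3), $R_*/\|\Pi x_*\|=O_P(1)$. The sample principal projection converges to $\Pi$. At the PCA initialization we thus have $N=O_P(1)$, $r\to\infty$ in probability, and $M/r=O_P(1)$. So (17) holds initially with probability tending to one.

Suppose that the stress at iteration $t$ exceeds $s$. Since $(1+3\eta)(1-30\eta)\le(1-9\eta)^3$, the bounds (16) and (18) preserve (17) through the first $t$ steps. In each step, $r/N$ grows by a factor of at least
$$\frac{1-9\eta}{1-30\eta}\ge1+0.7s^2\ge e^{s^2/2}.$$
Initially $r/N\ge1$, and always $r/N<\sqrt n$. Hence $t<s^{-2}\log n$. As $K$ in Step 2 is arbitrary, this holds with probability tending to one.

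If $t_n/\log n\to\infty$, the fit of the $t_n$-th iterate tends to $1$, so it equals $\Lambda_n-o_P(1)$. The proof of Theorem 2(c) showed that $\mathcal M=\emptyset$. By Theorem 1(d), these iterates collapse. ∎
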